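# A SHORT PROOF OF IDENTIFIABILITY IN SUB-NYQUIST MULTICHANNEL BLIND DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the identification of $L$-sparse continuous-time filters driven by a common unknown source. Mulleti, Lee, and Eldar stated that $2L^2$ Fourier samples from each of two channels, and $2L$ of the same frequencies from every other channel, determine the filters up to a common scaling and shift. We obtain both counts from one elementary lemma, without invoking any recovery theorem. We assume that the two channels are coprime, with no decay imposed on common factors, and that the source spectrum is nonzero at the sampled frequencies. The samples are consecutive and their spacing is at most $\pi/T$, where $T$ bounds the delays. The original statement uses the spacing $2\pi/T$, arbitrary index sets, and coprimality of the whole family, and we show that each of these admits a counterexample. At the spacing $2\pi/T$, the same proof gives uniqueness up to scaling and cyclic shift among cyclically coprime solutions.

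***Index Terms*—** Blind deconvolution, sparse filters, sub-Nyquist sampling, cross relation, identifiability

## 1. INTRODUCTION

The receivers of a radar, sonar, or ultrasound array each record a few delayed echoes of the same pulse. If the pulse is known, $2L$ consecutive Fourier samples determine $L$ echoes, whatever the bandwidth [1]. If it is unknown, the channels have to be compared with one another. This is the sparse multichannel blind deconvolution (S-MBD) problem.

The standard means of comparison is the cross relation of Xu et al. [2], which eliminates the source from two channels. For delays on a grid, Mulleti et al. [3] observed that the discrepancy in this relation is a $2L^2$-sparse sequence. They deduced identifiability from the full spark of partial Fourier matrices and the coprimality of $z$-transforms. Tolooshams et al. [4] carried that argument over to other compression filters.

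The continuous-time result is Theorem 4 of Mulleti et al. [5]. Its proof rests on a uniqueness theorem for sums of exponentials, quoted there without proof, and has two stages. The first identifies two filters and the source samples. The second divides out the source and solves a non-blind problem in each remaining channel. The first stage also assumes that the competing filters are coprime, and does not treat frequencies at which both filters vanish.

In this paper, we give a shorter, self-contained proof. It rests on one fact: $2LM$ consecutive samples force the cross relation between an $L$-sparse channel and an $M$-sparse channel. The case $M=L$ gives the count $2L^2$. The remaining scaling and shift can be viewed as a channel with one spike, so the case $M=1$ gives the count $2L$. No uniqueness theorem or separate non-blind argument is needed, and the competing filters may be arbitrary $L$-sparse filters.

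Our proof relates to earlier work as follows. The cross relation comes from [2], the counting of spikes from [3], and the annihilating polynomial from Prony [6]. Inverting a spike train by a geometric series is the usual inversion of a generalized power series. Our contribution is to reduce the argument to two applications of one lemma and to make the use of coprimality rigorous.

Theorem 4 of [5] is false as printed, so we prove it with corrected hypotheses. Its sample counts, filter class, and conclusion are unchanged. Two of the corrections, consecutive samples and coprimality of the two densely sampled channels, are used tacitly in [5]. The third halves the frequency spacing and corresponds to the anti-aliasing condition of [3].

Section 2 sets up the problem. Sections 3.1 and 3.2 contain the entire proof. Section 3.3 treats the original spacing and shows that the corrections are needed. Section 4 concludes.

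**Notations:** We write $[N]=\{1,\dots,N\}$ and $\delta_\tau=\delta(t-\tau)$. A *spike* is a signal $\alpha\delta_\tau$ with $\alpha\ne0$ and $\tau\in\mathbb R$. The Fourier transform of $x$ is $X(\omega)=\int x(t)e^{-\mathrm j\omega t}dt$, and $X[k]$ stands for $X(k\omega_0)$.

## 2. PROBLEM FORMULATION

Fix a delay bound $T>0$, called $\tau_{\max}$ in [5], and let

$$
\mathcal S_L=\Big\{\sum_{\ell=1}^L a_\ell\,\delta_{\tau_\ell}\ :\ \tau_\ell\in[0,T)\Big\}.
$$

The amplitudes may be taken real throughout or complex throughout, and they may vanish. A source $f$ drives the filters $h_1,\dots,h_N\in\mathcal S_L$ and produces the outputs $y_n=f*h_n$. For a spacing $\omega_0>0$ and finite sets $\mathcal K_n\subset\mathbb Z$, the data are

$$
Y_n[k]=F[k]H_n[k],\qquad k\in\mathcal K_n,\quad n\in[N]. \tag{1}
$$

When the outputs are time-limited, these numbers can be computed from equally many time samples taken after a suitable kernel [7].

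A *feasible solution* consists of filters $g_1,\dots,g_N\in\mathcal S_L$ and numbers $\hat F[k]$ such that

$$
Y_n[k]=\hat F[k]G_n[k],\qquad k\in\mathcal K_n,\quad n\in[N]. \tag{2}
$$

Moving a spike from the filters to the source does not change the data, and the goal is to exclude every other ambiguity.

**Definition 1** (Filter Identifiability [5]). *The filters are identifiable if for every feasible solution there is a spike $\alpha\delta_\tau$ such that*

$$
h_n=\alpha\delta_\tau*g_n\quad(n\in[N]),\qquad
\hat F[k]=\alpha e^{-\mathrm jk\omega_0\tau}F[k]\quad\Big(k\in\bigcup_n\mathcal K_n\Big). \tag{3}
$$

The signal $\tilde f$ in the wording of [5] is then $\alpha\delta_\tau*f$.

## 3. IDENTIFIABILITY RESULTS

### 3.1. Conditions on the Filters

We begin with the condition on the filters, which does not involve sampling.

**Definition 2** ($\mathcal S_L$-Coprime Filters [5]). *A family of filters $h_n\in\mathcal S_L$ is coprime if, in every simultaneous factorization $h_n=g_n*h_0$ with $g_n\in\mathcal S_L$, the common factor $h_0$ is a spike.*

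Thus only scalings and shifts, in either direction, count as trivial factors. As in [5], no sparsity or decay is required of $h_0$. To be definite, we allow any locally finite measure. Example 3 shows that finite measures would not be enough.

We number the channels so that the two densely sampled ones come first.

**A1** The pair $(h_1,h_2)$ is $\mathcal S_L$-coprime.

**Lemma 1** (Coprime Pairs). *Suppose that A1 holds.*

*(a) $H_1$ and $H_2$ have no common real zero.*

*(b) If $g_1,g_2\in\mathcal S_L$ are not both zero and $h_1*g_2=h_2*g_1$, then there is a spike $\alpha\delta_\tau$ with $h_n=\alpha\delta_\tau*g_n$ for $n=1,2$.*

*Proof.* (a) A common zero $\omega$ would give $h_n=h_n*(\delta_0+e^{\mathrm j\omega t})$ for $n=1,2$, contrary to A1. In the real case, take the real part of this factor.

(b) Say $g_1\neq0$. Factor out its earliest spike to write $g_1=a\delta_s*(\delta_0-u)$, where $u$ has finitely many spikes, all at positive delays. The series

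$$
v=a^{-1}\delta_{-s}*(\delta_0+u+u*u+\cdots)
$$

is a finite sum on each bounded interval, and $g_1*v=\delta_0$. Put $h_0=h_1*v$. Then $g_1*h_0=h_1$ and $g_2*h_0=h_2*g_1*v=h_2$. By A1, $h_0$ is a spike. □

### 3.2. Identifiability from Fourier Measurements

The remaining assumptions concern the source and the samples.

**A2** $F[k]\ne0$ for all $k\in\bigcup_n\mathcal K_n$.

**A3** $0<\omega_0\le\pi/T$.

**A4** Each $\mathcal K_n$ consists of consecutive integers.

Both sample counts come from the next lemma.

**Lemma 2** (Cross Relation). *Suppose that A3 holds. Let $h,g\in\mathcal S_M$ and $h',g'\in\mathcal S_L$. Suppose there are numbers $R[k]$ such that*

$$
H[k]=R[k]G[k],\qquad H'[k]=R[k]G'[k]
$$

*for $2LM$ consecutive integers $k$. Then $h*g'=h'*g$.*

*Proof.* Let $k_0$ be the first of these integers, and let $d=h*g'-h'*g$. Then $D[k]=0$ at all of them. If $d\neq0$, write $d=\sum_{i=1}^rc_i\delta_{t_i}$ with $1\le r\le2LM$, nonzero $c_i$, and distinct $t_i\in[0,2T)$. By A3, the numbers $z_i=e^{-\mathrm j\omega_0t_i}$ are distinct. The polynomial $p(z)=\prod_{i=2}^r(z-z_i)=\sum_{m=0}^{r-1}p_mz^m$ gives the contradiction

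$$
0=\sum_{m=0}^{r-1}p_mD[k_0+m]=\sum_{i=1}^rc_iz_i^{k_0}p(z_i)=c_1z_1^{k_0}p(z_1)\neq0.\qquad\square
$$

**Theorem 1** (Sufficient Conditions). *Let $N\ge2$ and suppose that A1–A4 hold. The filters are identifiable if*

1. *$\mathcal K_1=\mathcal K_2$ and $|\mathcal K_1|\ge2L^2$;*
2. *$\mathcal K_n\subseteq\mathcal K_1$ and $|\mathcal K_n|\ge2L$ for $3\le n\le N$.*

*Proof.* Take any feasible solution. By A2 we may set $R[k]=\hat F[k]/F[k]$, and (1) and (2) give

$$
H_n[k]=R[k]G_n[k],\qquad k\in\mathcal K_n,\quad n\in[N]. \tag{4}
$$

By (4) and Lemma 1(a), $G_1[k]$ and $G_2[k]$ do not both vanish at any $k\in\mathcal K_1$.

Lemma 2 with $M=L$ gives $h_1*g_2=h_2*g_1$. By Lemma 1(b), there is a spike with $h_n=\alpha\delta_\tau*g_n$ for $n=1,2$. Substituting this in (4) and cancelling a nonzero $G_n[k]$, we get

$$
R[k]=\alpha e^{-\mathrm jk\omega_0\tau},\qquad k\in\mathcal K_1. \tag{5}
$$

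This is the second identity in (3).

Let $s$ be the delay of a spike of $g_1$ or $g_2$. Then $s+\tau$ is the delay of a spike of $h_1$ or $h_2$, so $h=\alpha\delta_{s+\tau}$ and $g=\delta_s$ belong to $\mathcal S_1$. By (5), $H[k]=R[k]G[k]$ on $\mathcal K_1\supseteq\mathcal K_n$. Lemma 2 with $M=1$ therefore gives

$$
\alpha\delta_{s+\tau}*g_n=h_n*\delta_s,\qquad n\in[N].
$$

Convolving with $\delta_{-s}$ yields the first identity in (3). □

Thus $4L^2+2(N-2)L$ measurements suffice, which is the total claimed in [5]. No grid or minimum separation of the delays is involved.

### 3.3. Role of the Assumptions

Nothing in this subsection is needed for Theorem 1.

At the spacing $\omega_0=2\pi/T$ of [5], the data depend only on the delays modulo $T$, so it is natural to read convolutions and shifts cyclically. Call $(h_1,h_2)$ *cyclically coprime* if the following holds: whenever $g_1,g_2\in\mathcal S_L$ and a sequence $H_0$ satisfy $H_n[k]=H_0[k]G_n[k]$ for $n=1,2$ and all $k\in\mathbb Z$, we have $H_0[k]=\alpha e^{-\mathrm jk\omega_0\tau}$ for some $\alpha\ne0$ and $\tau$. In the next statement the competing pair is also assumed coprime, as it is in the proof in [5].

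**Theorem 2** (Cyclic Version). *Let $\omega_0=2\pi/T$. Suppose that A2, A4, and conditions 1 and 2 of Theorem 1 hold, and that $(h_1,h_2)$ is cyclically coprime. Then every feasible solution in which $(g_1,g_2)$ is cyclically coprime satisfies (3), with delays taken modulo $T$.*

*Proof.* Lemma 2 holds for cyclic convolution with the same proof, since delays that are distinct modulo $T$ give distinct $z_i$. Hence (4) implies $H_1[k]G_2[k]=H_2[k]G_1[k]$ for all $k\in\mathbb Z$.

The sequences $G_1$ and $G_2$ have no common zero. Otherwise, the sequence equal to $2$ at that zero and to $1$ elsewhere would be a nontrivial common factor. So $H_n[k]=H_0[k]G_n[k]$ for $n=1,2$ and some sequence $H_0$, and coprimality gives $H_0[k]=\alpha e^{-\mathrm jk\omega_0\tau}$. Comparison with (4) gives (5). Lemma 2 with $M=1$, $h=\alpha\delta_\tau$, and $g=\delta_0$ completes the proof. □

We now show that the departures from the printed statement are needed. All examples have real amplitudes and work for any source satisfying A2.

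We first exhibit coprime pairs for every $L$. Let $c\in\mathcal S_L$ be a *comb*, that is, a filter with exactly $L$ spikes spaced $T/L$ apart. Then $(\delta_s,c)$ is $\mathcal S_L$-coprime for every $s\in[0,T)$.

Indeed, if $\delta_s=g_1*h_0$ and $c=g_2*h_0$, then $g_1\ne0$ and $\delta_s*g_2=g_1*c$. The distance from the first spike to the last is additive under convolution, so for $g_1$ it is less than $T-(L-1)T/L=T/L$. The $L$ copies of $g_1$ in $g_1*c$ are therefore disjoint. Since $g_2$ has at most $L$ spikes, $g_1$ is a single spike, and so is $h_0$.

**Example 1** (Spacing and index sets). Let $L\ge2$ and $\omega_0=2\pi/T$. Take a comb $c$ with equal amplitudes, so that $C[k]=0$ unless $L$ divides $k$. For the coprime pair $(h_1,h_2)=(\delta_0,c)$, the choice

$$
(g_1,g_2)=(\delta_{T/L},c),\qquad \hat F[k]=e^{\mathrm j2\pi k/L}F[k]
$$

is feasible for any index sets. It violates (3), because only one filter has been shifted. This contradicts Theorem 4 of [5] as printed. The same data arise from $\omega_0=\pi/T$ and even indices, so A4 cannot be omitted.

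The constant in A3 is best possible already for $L=1$. If $\omega_0>\pi/T$, put $a=\pi/\omega_0<T$. The pairs $(\delta_0,\delta_a)$ and $(\delta_a,\delta_0)$ then give the same data with $\hat F[k]=(-1)^kF[k]$.

**Example 2** (Coprimality of the whole family). Let $T=\pi$, $\omega_0=1$, $L=2$, $\mathcal K_1=\mathcal K_2=\{-1,\dots,6\}$, and $\mathcal K_3=\{-1,0,1,2\}$. The family

$$
h_1=h_2=\delta_{\pi/2},\qquad h_3=\delta_{\pi/4}-\delta_{3\pi/4}
$$

is coprime, because $h_3$ is a comb. Put $\eta=\pi/5$, and define $\gamma\in(0,\pi/2)$ and $\beta$ by

$$
\cos\gamma=\frac{\cos2\eta}{\sqrt2\cos\eta},\qquad \beta=\frac{\cos\eta}{\sqrt2\sin\gamma}.
$$

Since $\cos k\eta\ne0$ for all integers $k$, we may set

$$
g_1=g_2=\tfrac12(\delta_{\pi/2-\eta}+\delta_{\pi/2+\eta}),\qquad
g_3=\beta(\delta_{\pi/2-\gamma}-\delta_{\pi/2+\gamma}),\qquad
\hat F[k]=\frac{F[k]}{\cos k\eta}.
$$

Equation (2) holds in the first two channels. In the third it reads $\beta\sin k\gamma=\cos(k\eta)\sin(k\pi/4)$. Both sides are odd in $k$, and they agree at $k=1,2$ by the choice of $\beta$ and $\gamma$. The solution is thus feasible, yet $g_1$ has two spikes while $h_1$ has one. Hence coprimality of the whole family cannot replace A1.

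**Example 3** (The class of common factors). Let $L=N=2$, let $\omega_0$ be $\pi/T$ or $2\pi/T$, and let $\mathcal K_1=\mathcal K_2=\{1,\dots,8\}$. Choose $a\in(0,T/2)$ with $a/T$ irrational, and put

$$
(h_1,h_2)=(\delta_0,\ \delta_0+\delta_a),\qquad (g_1,g_2)=(\delta_0-\delta_a,\ \delta_0-\delta_{2a}).
$$

With $\hat F[k]=F[k]/G_1[k]$, this is a feasible solution that violates (3), even modulo $T$.

Now consider any factorization $h_n=g_n'*h_0$ with $g'_n\in\mathcal S_2$, either cyclic or with $h_0$ a finite measure. It gives $g_2'=g_1'*h_2$ and $G_1'[0]H_0[0]=1$. If $g_1'$ had two spikes, then $g_1'*h_2$ could be $2$-sparse only if their amplitudes cancelled, which would force $G_1'[0]=0$. So $g_1'$ is a single spike, and so is $h_0$.

Thus $(h_1,h_2)$ is cyclically coprime, and it has no nontrivial common factor among finite measures. It follows that $h_0$ in Definition 2 cannot be restricted to finite measures, and that the condition on $(g_1,g_2)$ in Theorem 2 cannot be dropped.

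## 4. CONCLUSION

The counts $2L^2$ and $2L$ in continuous-time S-MBD are the cases $M=L$ and $M=1$ of one elementary bound, $2LM$. This gives a short proof of identifiability for a coprime pair of channels, a source that does not vanish at the sampled frequencies, and consecutive samples spaced at most $\pi/T$ apart. At the spacing $2\pi/T$, the same argument identifies the filters up to scaling and cyclic shift among cyclically coprime solutions. We have not addressed whether the quadratic count can be lowered.
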